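\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Covariance Asymptotics to All Orders]{Covariance Asymptotics to All
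Orders in High Dimension and Near the Singular Locus: an Approach via
Information Geometry and Cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62F12; Secondary 53B12, 62B11, 62E20}
\keywords{information geometry, maximum likelihood, higher order asymptotics,
growing dimension, cumulants, singular statistical models}

\begin{document}

\begin{abstract}
Classical expansions of the covariance of the maximum likelihood estimator
keep the dimension and the true parameter fixed. We prove an expansion to
every order, in Fisher normal coordinates and in operator norm, that is
uniform in both. For a model of dimension \(d\) that is regular on a ball of
Fisher radius about \(\rho\), the relative error after \(m\) terms is at most
a constant times \((d/(n\rho^2))^m\), whenever
\(d\le(n\rho^2)^{1-\eps}\). Analogous expansions hold for the bias and for
every higher cumulant. The estimator is only required to solve the score
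equation in a neighborhood of the true parameter with high probability. The
likelihood need not be concave, and the bias may be much larger than the
standard deviation.

The first correction is the sum of Efron's curvature tensor, two terms built
from the cubic score tensor, and \(-\tfrac23\) times the Ricci tensor. Amir
and Ghosh recently obtained a formula for this correction under moment and
replacement hypotheses on the estimator. For sufficiently smooth models we
remove those hypotheses and identify the terms that they suppress.

A Gaussian model on a sphere shows that the remainder is sharp at every order
and that the exponent \(1-\eps\) cannot be replaced by \(1\). For the
symmetric mixture of two Gaussians, the expansion parameter is
\(d/(n|\theta|^4)\), uniformly as \(\theta\) approaches the singular point.
\end{abstract}

\maketitle

\tableofcontents

\section*{Notation}

\begin{center}
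\footnotesize
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Notation} & \textbf{Meaning} & \textbf{Notation} & \textbf{Meaning}\\
\midrule
\(n\), \(d\) & Sample size and dimension
 & \(g=I\) & Fisher metric\\
\(\rho\) & Scale of regularity
 & \(\nabla\), \(\Ric\) & Levi Civita connection, Ricci tensor\\
\(\nu=n\rho^2\) & Effective sample size
 & \(T\), \(\tau\) & Cubic score tensor and its trace\\
\(\alpha=d/\nu\) & Expansion parameter
 & \(\cE\) & Efron's curvature tensor\\
\(\ell_j\) & Log likelihood of \(X_1,\dots,X_j\)
 & \(\Delta_n\) & Error in Fisher normal coordinates\\
\(\Lambda=\ell_n/\nu\) & Normalized log likelihood
 & \(\pi_n\) & Probability of missing the local root\\
\(B_s\), \(B=B_1\) & Open balls about \(0\) in \(\R^d\)
 & \(\kappa\), \(\kappa_r\) & Joint cumulant, cumulant tensor\\
\(\|S\|\) & \(\sup|S[u_1,\dots,u_k]|\) over unit vectors
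 & \(\cC_{r,l}\), \(\cP\) & Coefficients of the expansion\\
\(|v|\), \(|S|_{\HS}\) & Euclidean, Hilbert Schmidt norms
 & \(\|Y\|_p\) & \((\E|Y|^p)^{1/p}\)\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction}

Consider an independent sample \(X_1,\dots,X_n\) from a density \(p_\theta\),
where \(\theta\) ranges over a manifold \(\Theta\) of dimension \(d\), and let
\(\hat\theta_n\) solve the score equation. Where the Fisher information is
positive definite it is a Riemannian metric \(g\), and the estimation error
can be measured by the tangent vector
\[
\Delta_n=\exp_\theta^{-1}(\hat\theta_n).
\]
In an orthonormal basis, \(n\Cov_\theta(\Delta_n)\) tends to the identity
under classical conditions. The size of the next term decides how large a
sample must be before this approximation can be trusted.

Amir and Ghosh \cite[Theorem~1]{AG} prove that
\[
n\Cov_\theta(\Delta_n)=\Id+\frac1nP+o\Bigl(\frac1n\Bigr),
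\qquad
P=\cE+\frac18T^2+\frac1{16}\,\tau\otimes\tau,
\]
in the notation of Section~\ref{sec:moments}. Their model and parameter are
fixed. They assume that the estimator has a stochastic expansion with a very
small remainder, that its bias is \(o(1/n)\), and that a mixed moment is
negligible. They ask whether such conditions can be verified, what happens
when the bias and the mixed moment contribute, and how the remainder behaves
as \(\theta\) approaches the singular locus \cite[Section~7]{AG}.

Theorem~\ref{thm:main} addresses the three questions for smooth models, to
every order and in growing dimension. Suppose that the model is regular at a
scale \(\rho\le1\), in the sense of Definition~\ref{def:regular}, and that
\(d\le(n\rho^2)^{1-\eps}\). For the root of the score equation near \(\theta\)
and every \(m\), we obtain
\begin{equation}\label{eq:intro}
\Bigl\|n\Cov_\theta(\Delta_n)-\sum_{l<m}n^{-l}\cC_{2,l}\Bigr\|
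\le C\Bigl(\frac d{n\rho^2}\Bigr)^m ,
\end{equation}
with \(C\) independent of \(n\), \(d\) and \(\rho\). The coefficients are
tensors determined by the model. The first is \(\cC_{2,0}=\Id\), and the
second is
\[
\cP_{ij}=\cE_{ij}+\frac18T^2_{ij}-\frac23\Ric_{ij}
-\frac14(\nabla_i\tau_j+\nabla_j\tau_i).
\]
The same theorem expands every cumulant of \(\Delta_n\). We require more
derivatives and moments of the model than \cite{AG} does. In return, we assume
nothing about the stochastic expansion, bias or mixed moments of the
estimator.

The main difficulty is the range of dimensions. Take \(\rho=1\). The term of
degree \(j\) in the stochastic expansion of \(\Delta_n\) can have length
\((d/n)^{j/2}\), while a single coordinate of \(\Delta_n\) has standard
deviation about \(n^{-1/2}\). When \(d\) is close to \(n\), many terms exceed
this standard deviation, so bounds on their lengths cannot give
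\eqref{eq:intro}. We write their cumulants as sums over connected graphs and
show that each independent cycle costs one factor \(d/n\). We then prove that
the formal series approximates the actual root. This step removes a block of
observations at a time, and it does not require the higher derivatives of the
normalized log likelihood to be bounded in operator norm.

\subsection{Relation to previous work}

For a fixed model, moment expansions of the maximum likelihood estimator are
classical. Coordinate formulas for the second moments at order \(n^{-2}\) are
given in \cite{ShentonBowman,PeersIqbal,Sheena}, and their geometric form is
due to Efron and Amari \cite{Efron,Amari}. The tensor \(\cP\) is this
classical coefficient written in normal coordinates, and we do not claim its
value as new. Curvature terms of the same origin occur in intrinsic
information inequalities \cite{Smith} and for Fr\'echet means \cite{Pennec}.
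Yano \cite{Yano} gives invariant second order stochastic expansions for a
broad class of estimators in fixed dimension. Our contribution is the uniform
and sharp control of all coefficients and remainders.

In growing dimension, Portnoy \cite{Portnoy} identified the condition
\(d^2\ll n\) for asymptotic normality in exponential families. The closest
general results that we know are those of Lin, Su, Mou, Ding and Wainwright
\cite{Lin} for estimating equations and of Spokoiny \cite{Spokoiny} for
likelihoods whose random part is linear in the parameter. Both take the
quadratic term of the stochastic expansion into account and reach
\(d^{3/2}\ll n\) for a scalar functional. Their remainders, in units of the
standard deviation, are of order at least \(d^{3/2}/n\). This exceeds the
covariance correction, which is \(O(d/n)\). Spokoiny asks whether expansions
of higher order can relax the restriction on the dimension.
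Proposition~\ref{prop:root} gives such an expansion for the independent,
correctly specified and unpenalized models considered here.

Larger dimensions have been reached in models with additional structure.
Examples are the limits at fixed \(d/n\) for robust and logistic regression
with Gaussian covariates \cite{ElKaroui,SurCandes}, and efficient estimation
of functionals in log concave location families \cite{KoltchinskiiWahl}. We
know of no earlier result for general models that gives \eqref{eq:intro} in
this range, even for \(m=2\) and \(\rho=1\).

Several ingredients of the proof come from elsewhere. Expanding the solution
of an implicit equation over trees is standard, and a recent statistical use
is \cite{Bonhomme}. The formula for cumulants of products is due to Leonov and
Shiryaev \cite{LS}. Katsevich and Katsevich \cite{KK} bound connected tensor
contractions in essentially the way we do in Lemma~\ref{lem:network}, and use
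this to expand the logarithm of a Laplace integral up to the concentration
threshold. Removing observations to gain independence is the central device of
\cite{ElKaroui,SurCandes}.

\subsection{Organization of the article}

Section~\ref{sec:manifold} states the assumptions and constructs normal
coordinates with uniform bounds. Section~\ref{sec:likelihood} expands the
score equation and estimates the cumulants of the resulting terms.
Section~\ref{sec:main} contains the main theorem, the comparison with
\cite{AG} and the proof of sharpness. Section~\ref{sec:singular} treats a
mixture near its singular point, and Section~\ref{sec:conclusion} lists what
remains open. The approximation of the root by the formal series is proved in
the Appendix.

\section{Statistical Manifold and Regularity at a Given Scale}
\label{sec:manifold}

\subsection{The standing assumptions}

We use a chart \(z\in B\) in which the true parameter \(\theta\) is the
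origin. The densities \(p_z\) are taken with respect to a \(\sigma\)-finite
measure \(\mu\), and \(\ell_j(z)=\sum_{i\le j}\log p_z(X_i)\). Derivatives in
\(z\) are denoted by \(D^k\). Expectations without a subscript are taken under
the true parameter.

\begin{definition}[Regularity at scale \(\rho\)]\label{def:regular}
Let \(N\ge10\) be an integer, \(L\ge1\) and \(0<\rho\le1\). The model is
\emph{\((N,L)\)-regular at \(\theta\) at scale \(\rho\)} if it has a chart as
above in which \(p_z(x)\) is positive and of class \(C^N\) in \(z\), and the
following conditions hold.
\begin{enumerate}
\item[(R1)] The Fisher information in the chart satisfies
\(I(0)=\rho^2\Id\).
\item[(R2)] For \(1\le j\le\rho^{-2}\), \(1\le k\le N\), \(y,z\in B\) and unit
vectors \(u_1,\dots,u_k\),
\[
\E_y\Bigl[\,\sup_{w\in B,\ |w-z|\le d^{-1/2}}
\bigl|D^k\ell_j(w)[u_1,\dots,u_k]\bigr|^N\Bigr]\le L^N .
\]
\item[(R3)] At least one of the following holds.
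\begin{enumerate}
\item[(a)] \(d<N\).
\item[(b)] \(\log p_z(x)\) is concave in \(z\).
\item[(c)] For \(1\le j\le\rho^{-2}\), \(z\in B\) and unit vectors \(u\),
\[
\E\exp\bigl(|D^2\ell_j(z)[u,u]|/L\bigr)\le2,
\qquad
\E\sup_{w\in B}\|D^3\ell_j(w)\|\le Ld^L .
\]
\end{enumerate}
\end{enumerate}
\end{definition}

The chart has Fisher radius of order \(\rho\), and about \(\rho^{-2}\)
observations are needed to tell its points apart. For \(\rho=1\) the
conditions concern a single observation. In (R2) the directions are fixed
outside the expectation, so the operator norms of the derivatives may grow
with \(d\). Condition (R3) is used only to prove that the local root is
unique. We put
\[
\nu=n\rho^2,\qquad \alpha=d/\nu .
\]
Constants \(C,c>0\) may depend on \(N\), \(L\) and the fixed orders and
exponents in a statement. They never depend on \(n\), \(d\) or \(\rho\).

\begin{remark}[Normalization]\label{rem:normalize}
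It suffices to check \(I(0)\succeq c_0^2\rho^2\Id\), with \(0<c_0\le1\), in
place of (R1). The linear substitution \(z=c_0\rho I(0)^{-1/2}z'\) has norm at
most one and gives (R1) at scale \(c_0\rho\). A sum of at most
\((c_0\rho)^{-2}\) terms splits into at most \(2c_0^{-2}+1\) sums of at most
\(\rho^{-2}\) terms, so (R2) and (R3) persist with a larger \(L\).

In particular, consider a fixed smooth model with positive densities, in which
each derivative of the log density has a local envelope whose moments are
locally bounded in the parameter. At a point with \(I(\theta)\succ0\), it is
\((N,L)\)-regular for every large \(N\), with suitable \(L\) and \(\rho\).
\end{remark}

\begin{remark}[Logistic regression]\label{rem:logistic}
Let the covariate \(V\in\R^d\) satisfy \(\E VV^\top=\Id\) and
\(\|\langle u,V\rangle\|_{N^2}\le L_0\) for all unit \(u\), and let
\(|\theta|\le L_0\). In the chart \(\theta+z\), the log density is concave and
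\(|D^k\ell_1(w)[u_1,\dots,u_k]|\le C\prod_i|\langle u_i,V\rangle|\). This
gives (R2) and (R3) with \(\rho=1\). The bound
\(\E[\langle u,V\rangle^2\mathbf 1\{|\langle\theta,V\rangle|>t\}]\le Ct^{-2}\)
gives \(I(\theta)\succeq c\,\Id\). The model is therefore regular with \(L\)
and \(\rho\) independent of \(d\). The coordinates of \(V\) need not be
independent or have light tails.
\end{remark}

\subsection{Normal coordinates with uniform bounds}

Write \(\Lambda=\ell_n/\nu\) and
\(\bar\Lambda(z)=\E[\Lambda(z)-\Lambda(0)]\). By (R2) and dominated
convergence, \(D^k\bar\Lambda=\E D^k\Lambda\) for \(1\le k\le N\). The joint
cumulant of several random tensors is taken entry by entry, and is regarded as
one tensor whose order is the sum of their orders.

\begin{proposition}[Uniform local geometry]\label{prop:geometry}
Under (R1) and (R2), there are \(s_0\in(0,\tfrac12]\) and \(C\), depending
only on \(N\) and \(L\), with the following properties.
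\begin{enumerate}
\item For \(z\in B\) and \(1\le s,k_1,\dots,k_s\le N\),
\[
\bigl\|\kappa\bigl(D^{k_1}\ell_1(z),\dots,D^{k_s}\ell_1(z)\bigr)\bigr\|
\le C\rho^2 .
\]
\item \(D\bar\Lambda(0)=0\), \(D^2\bar\Lambda(0)=-\Id\), and
\(D^2\bar\Lambda\preceq-\tfrac12\Id\) on \(B_{s_0}\).
\item The local inverse of \(\exp_\theta\) is defined on \(B_{s_0}\). In the
orthonormal basis \(\rho^{-1}\partial_i\) it equals \(\rho\,\Phi(z)\), where
\(\Phi(0)=0\), \(D\Phi(0)=\Id\) and \(\|D^k\Phi\|\le C\) for \(k\le N-4\).
\end{enumerate}
\end{proposition}

\begin{proof}
Let \(b=\lfloor\rho^{-2}\rfloor\), so that \(\tfrac12\le b\rho^2\le1\). The
cumulant in item~(1) is \(1/b\) times the corresponding cumulant for
\(\ell_b\). Evaluated on unit vectors, the latter is a polynomial in moments
that are bounded by (R2) and H\"older's inequality. This proves item~(1).

For unit \(u,v\) we have \(bI(z)[u,v]=\int F(z)\,d\mu^{\otimes b}\) with
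\(F=D\ell_b[u]\,D\ell_b[v]\,e^{\ell_b}\). A derivative of \(F\) of order \(k\)
along unit vectors is \(e^{\ell_b}\) times a polynomial of degree at most
\(k+2\) in directional derivatives of \(\ell_b\). By (R2) with \(y=z\), its
\(L^1\) norm is at most \(C\) for \(k\le N-2\). The fundamental theorem of
calculus and Fubini's theorem show that the derivatives of order at most
\(N-3\) are Lipschitz with values in \(L^1\), and that they may be taken under
the integral. Thus \(\bar g=\rho^{-2}I\) satisfies \(\bar g(0)=\Id\) and
\(\|D^k\bar g\|\le C\) for \(k\le N-3\). The same argument allows us to
differentiate \(\int p_z\,d\mu=1\) and the score moments used later. This
gives the two identities in item~(2). The inequality follows for small
\(s_0\), since \(\|D^3\bar\Lambda\|\le C\) by item~(1).

On a ball of fixed radius we have \(\bar g\succeq\tfrac12\Id\). The
Christoffel map, which is the same for \(g\) and \(\bar g\), is determined by
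\[
2\bar g(\Gamma[u,v],w)=D_u\bar g(v,w)+D_v\bar g(u,w)-D_w\bar g(u,v).
\]
Its derivatives through order \(N-4\) are therefore bounded in operator norm
on that ball. For initial velocities in a smaller ball of fixed radius, the
equation \(\ddot\gamma=-\Gamma(\gamma)[\dot\gamma,\dot\gamma]\) with
\(\gamma(0)=0\) has a solution on \([0,1]\). Each derivative of
\((\gamma,\dot\gamma)\) in the initial velocity solves a linear equation with
bounded coefficients and a source that is polynomial in the lower derivatives.
Gronwall's inequality bounds these derivatives by induction. Hence the map
\(\exp\colon\dot\gamma(0)\mapsto\gamma(1)\) has bounded derivatives through
order \(N-4\), and \(D\exp(0)=\Id\). The contraction principle gives an
inverse \(\Phi\) on a ball of fixed radius, with \(\|D\Phi\|\le2\).
Differentiating \(D\Phi=(D\exp\circ\,\Phi)^{-1}\) bounds its higher
derivatives. These estimates compose multilinear maps and take no traces, so
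their constants do not depend on \(d\).
\end{proof}

We denote by \(U\) the neighborhood of \(\theta\) on which \(|z|<s_0\).

\section{Higher Order Geometry of the Log Likelihood}
\label{sec:likelihood}

\subsection{Score moments and curvature}\label{sec:moments}

Let \(s_i,s_{ij},\dots\) be the partial derivatives of the log density of one
observation. Put \(\Gamma_{ij,k}=g_{ka}\Gamma^a_{ij}\) and
\(q_{ij}=s_{ij}-\Gamma^a_{ij}s_a\), and define the tensors
\begin{gather*}
T_{ijk}=\E[s_is_js_k],\qquad
\tau_i=g^{ab}T_{iab},\qquad
T^2_{ij}=g^{ac}g^{be}T_{iab}T_{jce},\\
\cE_{ij}=g^{ab}\Cov(q_{ia},q_{jb})-\tfrac14T^2_{ij}.
\end{gather*}
In dimension one, \(\cE\) is \(g\) times Efron's squared statistical
curvature. The following standard identities \cite{Amari} follow by
differentiating \(g_{ij}=\E[s_is_j]\) and \(\int p\,d\mu=1\). They hold in
every chart and at every parameter, with the expectations taken at that
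parameter:
\begin{equation}\label{eq:bartlett}
\E[s_{ij}s_k]=\Gamma_{ij,k}-\tfrac12T_{ijk},
\qquad
\E[s_{ijk}]=\tfrac12T_{ijk}-\Gamma_{ij,k}-\Gamma_{ik,j}-\Gamma_{jk,i}.
\end{equation}
In orthonormal normal coordinates \(x\), the metric is
\(g_{ij}=\delta_{ij}-\tfrac13R_{ikjl}x^kx^l+O(|x|^3)\), with
\(\Ric_{kl}=\sum_aR_{akal}\). Since
\(\Gamma_{aa,i}=\partial_ag_{ai}-\tfrac12\partial_ig_{aa}\), we have at the
origin
\begin{equation}\label{eq:ricci}
\sum_a\partial_j\Gamma_{aa,i}
=\tfrac13\Ric_{ij}+\tfrac13\Ric_{ij}=\tfrac23\Ric_{ij}.
\end{equation}

\subsection{Expansion of the score equation}\label{sec:formal}

Return to the chart \(z\), and write
\[
D^k\Lambda(0)=M_k+W_k,\qquad M_k=D^k\bar\Lambda(0).
\]
The tensors \(W_k\) are centered. The tensors \(M_k\) do not depend on \(n\)
and satisfy \(M_1=0\), \(M_2=-\Id\) and \(\|M_k\|\le C\).

For a fixed sample and small \(t\), the implicit function theorem gives a
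critical point \(z(t)\) of \((1-t)\bar\Lambda+t\Lambda\) with \(z(0)=0\). Its
Taylor coefficients \(Z_j=z^{(j)}(0)/j!\) are found by comparing powers of
\(t\) in
\begin{equation}\label{eq:formal}
\sum_{k\ge0}\frac1{k!}(M_{k+1}+tW_{k+1})[z(t)^{\otimes k},\cdot\,]=0 .
\end{equation}
Thus \(Z_1=W_1\) and, for \(j\ge2\),
\begin{equation}\label{eq:recursion}
\begin{aligned}
Z_j={}&\sum_{k\ge2}\frac1{k!}\sum_{j_1+\dots+j_k=j}
M_{k+1}[Z_{j_1},\dots,Z_{j_k},\cdot\,]\\
&+\sum_{k\ge1}\frac1{k!}\sum_{j_1+\dots+j_k=j-1}
W_{k+1}[Z_{j_1},\dots,Z_{j_k},\cdot\,].
\end{aligned}
\end{equation}

\subsection{Cumulants of tree forms}

A \emph{network} is a finite graph, possibly with loops and multiple edges,
with a tensor at each vertex whose slots are matched with the edge ends at
that vertex. Its \emph{value} is obtained by assigning an index in
\(\{1,\dots,d\}\) to each edge, multiplying the corresponding entries, and
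summing over all assignments.

\begin{lemma}[Connected networks]\label{lem:network}
The value of a connected network with \(v\) vertices, \(e\) edges and tensors
\(S_1,\dots,S_v\) is at most \(d^{\,e-v+1}\prod_i\|S_i\|\) in absolute value.
\end{lemma}

\begin{proof}
Choose a spanning tree and fix the indices on the other \(e-v+1\) edges. This
inserts basis vectors into some slots and increases no norm. In the remaining
tree, a leaf carries a vector. Inserting it into the neighboring tensor
removes the leaf and does not increase the product of the norms. By induction
the value of the tree is at most \(\prod_i\|S_i\|\) in absolute value. Now sum
over the fixed indices.
\end{proof}

\begin{definition}[Tree forms]
A \emph{tree form} is the value of a network whose graph is a tree, and in
which each vertex carries either some \(W_k\) or a deterministic tensor that
is independent of \(n\) and has norm at most \(C\). Its \emph{degree} is the
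number of vertices of the first kind, which we call random. A \emph{tree
vector} or \emph{tree matrix} is defined in the same way, with one or two
slots left free.
\end{definition}

All trees below have size bounded in terms of the fixed orders. Inserting unit
vectors into the free slots gives a tree form. By \eqref{eq:recursion},
\(Z_j\) is a linear combination of tree vectors of degree \(j\), and the
number of terms and their coefficients depend only on \(j\).

\begin{lemma}[Cumulants of tree forms]\label{lem:cumulant}
Let \(Y_1,\dots,Y_r\) be tree forms of positive degrees with total degree
\(J\le N\). Then
\[
\kappa(Y_1,\dots,Y_r)=\nu^{1-r}\sum_la_l\nu^{-l},
\qquad |a_l|\le Cd^{\,l},
\]
where the \(a_l\) do not depend on \(n\), and the sum is over the integers
\(l\ge0\) with \(J/2\le l+r-1<J\).
\end{lemma}

\begin{proof}
We use the formula of Leonov and Shiryaev \cite{LS}. If a finite family of
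random variables \(\zeta_i\) is indexed by a disjoint union of nonempty sets
\(E_1,\dots,E_r\), then
\[
\kappa\Bigl(\prod_{i\in E_1}\zeta_i,\dots,\prod_{i\in E_r}\zeta_i\Bigr)
=\sum_\sigma\prod_{\beta\in\sigma}\kappa(\zeta_i:i\in\beta).
\]
The sum is over the partitions \(\sigma\) of the union whose join with
\(\{E_1,\dots,E_r\}\) has one class. We apply this for each assignment of edge
indices, with \(E_a\) the set of random vertices of \(Y_a\).

Since the \(W_k\) are centered, only partitions without singletons contribute.
Such a partition has \(c\le J/2\) classes. By independence, a class of size
\(s\) contributes the tensor
\[
\kappa(W_{k_1},\dots,W_{k_s})
=\nu^{1-s}\cdot\rho^{-2}
\kappa\bigl(D^{k_1}\ell_1(0),\dots,D^{k_s}\ell_1(0)\bigr).
\]
By Proposition~\ref{prop:geometry}, this is \(\nu^{1-s}\) times a tensor that
is independent of \(n\) and has norm at most \(C\). The contribution of
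\(\sigma\) is therefore \(\nu^{c-J}\) times the value of a network of bounded
tensors, obtained by merging the vertices in each class. The condition on the
join says that this network is connected. If the \(r\) trees have \(v\)
vertices in all, it has \(v-r\) edges and \(v-J+c\) vertices. The exponent in
Lemma~\ref{lem:network} is \(l=J-c-r+1\ge0\), and
\(\nu^{c-J}=\nu^{1-r}\nu^{-l}\).
\end{proof}

\begin{corollary}[Moments]\label{cor:moments}
Suppose that \(\alpha\le1\), that \(p\) is even, and that \(pj\le N\). A tree
vector \(V\) and a symmetric tree matrix \(H\) of degree \(j\ge1\) satisfy
\[
\E|V|^p\le C\alpha^{pj/2},\qquad \E\|H\|^p\le Cd\,\alpha^{pj/2}.
\]
\end{corollary}

\begin{proof}
Since \(1/\nu\le\alpha\le1\), the cumulant in Lemma~\ref{lem:cumulant} is at
most \(C\alpha^{J/2}\) in absolute value. Expressing moments through cumulants
gives \(|\E[Y_1\cdots Y_r]|\le C\alpha^{J/2}\). The first bound follows because
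\(|V|^2\) is a tree form of degree \(2j\). For the second, use
\(\|H\|^p\le\sum_i\langle e_i,H^pe_i\rangle\), where each summand is a tree
form of degree \(pj\).
\end{proof}

\section{A Covariance Expansion to All Orders}
\label{sec:main}

\subsection{Asymptotic setting}

We assume that the model is \((N,L)\)-regular at \(\theta\) at scale \(\rho\),
and that
\begin{equation}\label{eq:range}
d\le L\nu^{1-\eps}
\end{equation}
for some \(0<\eps<1\). Then \(1/\nu\le\alpha\le L\nu^{-\eps}\). The next
statement, proved in the Appendix, compares the formal series with the root.

\begin{proposition}[Approximation of the local root]\label{prop:root}
Let \(A\ge3\), let \(K\) be an integer with \(\eps(K+1)\ge4A+4\), and put
\(\tilde z=Z_1+\dots+Z_K\). Suppose that \(N\) is large enough in terms of
\(\eps\), \(A\) and \(K\). Then there is an event \(\Omega\) with
\(\PP(\Omega^c)\le C\nu^{-A}\) on which \(\tilde z\in B_{s_0}\) and the score
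equation has exactly one solution \(\hat z\) in \(B_{s_0}\). This solution is
a strict local maximum of the likelihood, and
\(|\hat z-\tilde z|\le\nu^{-A}\).
\end{proposition}

Let \(\hat\theta_n\) be any estimator. We put
\(\Delta_n=\exp_\theta^{-1}(\hat\theta_n)\) when \(\hat\theta_n\in U\).
Otherwise \(\Delta_n\) is any measurable vector of length at most \(L\rho\),
for instance zero. Local assumptions cannot exclude distant roots, so the
bounds involve
\[
\pi_n=\PP\bigl(\hat\theta_n\text{ is not a solution of the score equation
lying in }U\bigr).
\]
Tensors at \(\theta\) are written in an orthonormal basis for \(g\), and
\(\kappa_r(\Delta_n)\) is the cumulant tensor of order \(r\). In particular,
\(\kappa_1\) is the bias and \(\kappa_2\) is the covariance.

\subsection{Main theorem}

\begin{theorem}[Uniform expansion of the covariance and of all cumulants]
\label{thm:main}
For integers \(r,m\ge1\) and \(0<\eps<1\), there is \(N_0=N_0(r,m,\eps)\) with
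the following property. Let the model be \((N,L)\)-regular at \(\theta\) at
scale \(\rho\), with \(N\ge N_0\). There are tensors \(\cC_{r,l}\) at
\(\theta\), for \(0\le l<m\), independent of \(n\) and of the chart, such that
\[
\|\cC_{r,l}\|\le C\rho^{2-r}\Bigl(\frac d{\rho^2}\Bigr)^l
\]
and such that, for every \(n\) satisfying \eqref{eq:range} and every
estimator,
\begin{equation}\label{eq:main}
\Bigl\|n^{r-1}\kappa_r(\Delta_n)-\sum_{l<m}n^{-l}\cC_{r,l}\Bigr\|
\le C\rho^{2-r}
\Bigl[\Bigl(\frac d{n\rho^2}\Bigr)^m+(n\rho^2)^{r-1}\pi_n\Bigr].
\end{equation}
The constant \(C\) depends only on \(r,m,\eps,N,L\). Moreover, the following
statements hold.
\begin{enumerate}
\item The term containing \(\pi_n\) can be omitted if \(\hat\theta_n\) is a
solution in \(U\) whenever one exists. It can also be omitted for the maximum
likelihood estimator if the log likelihood is concave in some global
parametrization by a convex set.
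\item The first coefficients are \(\cC_{1,0}=0\),
\(\cC_{1,1}=-\tfrac14\tau\), \(\cC_{2,0}=\Id\) and \(\cC_{2,1}=\cP\), where
\begin{equation}\label{eq:P}
\cP_{ij}=\cE_{ij}+\frac18T^2_{ij}-\frac23\Ric_{ij}
-\frac14(\nabla_i\tau_j+\nabla_j\tau_i).
\end{equation}
\end{enumerate}
In particular, for the estimators in item~(1),
\[
\Bigl\|\Cov_\theta(\Delta_n)-\frac1n\Id-\frac1{n^2}\cP\Bigr\|
\le\frac{Cd^2}{n^3\rho^4}.
\]
\end{theorem}

\begin{proof}
Take \(A=2(m+r)\) and fix \(K\) as in Proposition~\ref{prop:root}. Then
\(K\ge A\) and \(\alpha^{(K+1)/2}\le C\nu^{-A}\).

\emph{Step 1. Construction of the coefficients.}
The vector
\[
\tilde F=\sum_{k=1}^K\frac1{k!}D^k\Phi(0)[\tilde z^{\otimes k}]
\]
is a linear combination of tree vectors of positive degree, by
Proposition~\ref{prop:geometry}. Let \(F\) be the sum of its terms of degree
at most \(K\). Applying Lemma~\ref{lem:cumulant} to
\(\langle F,u_1\rangle,\dots,\langle F,u_r\rangle\) for unit vectors \(u_i\),
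we obtain a finite sum
\begin{equation}\label{eq:kappaF}
\kappa_r(F)=\nu^{1-r}\sum_{l\ge0}a_{r,l}\,\nu^{-l},
\qquad\|a_{r,l}\|\le Cd^{\,l},
\end{equation}
with tensors \(a_{r,l}\) independent of \(n\). For \(l<m\), define
\(\cC_{r,l}=\rho^{2-r-2l}a_{r,l}\). These tensors satisfy the stated bound.

The vector \(\rho F\) is the Taylor polynomial of degree \(K\) of
\(t\mapsto\exp_\theta^{-1}(z(t))\) at \(t=0\), evaluated at \(t=1\). The curve
\(z(t)\) consists of the critical points near \(\theta\) of
\(t\ell_n-(1-t)n\,\mathrm{KL}(p_\theta\,\|\,\cdot)\), where \(\mathrm{KL}\) is
the Kullback Leibler divergence. This description involves neither the chart
nor \(\rho\). The tensor \(\cC_{r,l}\) is the coefficient of \(n^{1-r-l}\) in
\(\kappa_r(\rho F)\), so it is intrinsic. It does not depend on \(K\), since
only total degrees \(J\le2(l+r-1)\le K\) contribute to it.

\emph{Step 2. The remainder.}
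Condition \eqref{eq:range} bounds \(\nu\) from below. If \(\nu\) is also
bounded above, then \(\alpha\) is bounded above and below, and
\eqref{eq:main} follows from \(|\Delta_n|\le C\rho\). We may therefore assume
that \(\nu\) is large and \(\alpha\le1\).

Let \(F^*=\Phi(\hat z)\) on \(\Omega\) and \(F^*=0\) elsewhere. On \(\Omega\),
Taylor's formula for \(\Phi\) gives
\[
|F^*-F|\le C\nu^{-A}+C|\tilde z|^{K+1}+|\tilde F-F|.
\]
All terms of \(\tilde F-F\) have degree at least \(K+1\). By
Corollary~\ref{cor:moments}, the right side has \(L^{2r}\) norm at most
\(C\nu^{-A}\), and \(\|F\|_{2r}\le C\). Using the Cauchy Schwarz inequality on
\(\Omega^c\), we obtain, for \(s\le r\) and unit vectors \(u_i\),
\[
\Bigl|\E\prod_{i\le s}\langle F^*,u_i\rangle
-\E\prod_{i\le s}\langle F,u_i\rangle\Bigr|
\le C\nu^{-A}+C\,\PP(\Omega^c)^{1/2}\le C\nu^{-A/2}.
\]
The vectors \(\Delta_n/\rho\) and \(F^*\) are bounded by \(C\). By uniqueness
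of the root, they agree outside an event of probability at most
\(\pi_n+\PP(\Omega^c)\). Cumulants are polynomials in moments, so
\[
\|\rho^{-r}\kappa_r(\Delta_n)-\kappa_r(F)\|\le C(\nu^{-A/2}+\pi_n).
\]
Multiply by \(n^{r-1}\rho^r=\rho^{2-r}\nu^{r-1}\) and use \eqref{eq:kappaF}.
The terms with \(l\ge m\) contribute at most \(C\rho^{2-r}\alpha^m\), and
\(\nu^{r-1-A/2}\le\nu^{-m}\le\alpha^m\). This proves \eqref{eq:main}.

Both estimators in item~(1) equal \(\hat z\) on \(\Omega\), the second because
a strict local maximum of a concave function is its unique maximum. Hence
\(\pi_n\le C\nu^{-A}\), which proves item~(1).

\emph{Step 3. The first terms in normal coordinates.}
By Step~1 we may compute the coefficients in orthonormal normal coordinates,
with the normalization \(\rho=1\). There \(\Phi\) is the identity. We need
only the partition formula from the proof of Lemma~\ref{lem:cumulant}, which
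is valid in any chart. Write \(\xi_i,\xi_{ij},\xi_{ijk}\) for the entries of
\(W_1,W_2,W_3\), and sum over all repeated indices. At the origin,
\eqref{eq:bartlett} gives \(M_3=\tfrac12T\) and
\(n\E[\xi_{ij}\xi_k]=-\tfrac12T_{ijk}\). Also
\(n\E[\xi_i\xi_j]=\delta_{ij}\). Hence the variables
\(\zeta_{ia}=\xi_{ia}+\tfrac12T_{iab}\xi_b\) satisfy
\[
\E[\zeta_{ia}\xi_k]=0,\qquad n\E[\zeta_{ia}\zeta_{ja}]=\cE_{ij}.
\]
The recursion \eqref{eq:recursion} gives \(Z_1^i=\xi_i\) and
\begin{align*}
Z_2^i&=\xi_{ia}\xi_a+\tfrac14T_{iab}\xi_a\xi_b
=\zeta_{ia}\xi_a-\tfrac14T_{iab}\xi_a\xi_b,\\
Z_3^i&=\zeta_{ia}Z_2^a+\tfrac12\xi_{iab}\xi_a\xi_b
+\tfrac16\E[s_{iabc}]\xi_a\xi_b\xi_c .
\end{align*}
The identities \(\E Z_1=0\), \(\E Z_2=-\tau/(4n)\) and \(\Cov(Z_1)=\Id/n\)
yield the first three coefficients in item~(2).

The coefficient of \(n^{-2}\) in the covariance comes from total degree three
with one class and from total degree four with two pairs. For the fixed model,
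up to terms of order \(1/n\),
\begin{align*}
n^2\Cov(Z_2^i,Z_2^j)&=\cE_{ij}+\tfrac18T^2_{ij},\\
n^2\Cov(Z_2^i,Z_1^j)&=\E[s_{ia}s_as_j]+\delta_{ij}+\tfrac14T^2_{ij},\\
n^2\Cov(Z_3^i,Z_1^j)&=\cE_{ij}+\E[s_{ija}s_a]
+\tfrac12\E[s_{iaa}s_j]+\tfrac12\E[s_{ijaa}].
\end{align*}
If \(\Upsilon_{ij}\) is the sum of the last two right sides, then
\[
(\cC_{2,1})_{ij}=\cE_{ij}+\tfrac18T^2_{ij}+\Upsilon_{ij}+\Upsilon_{ji}.
\]

\emph{Step 4. Geometric reduction.}
Since \(\cE_{ij}+\delta_{ij}+\tfrac14T^2_{ij}=\E[s_{ia}s_{ja}]\), we have
\begin{align*}
\Upsilon_{ij}
&=\E[s_{ija}s_a+s_{ia}s_{ja}+s_{ia}s_as_j]
+\tfrac12\E[s_{ijaa}+s_{iaa}s_j]\\
&=\partial_j\bigl(\E_x[s_{ia}s_a]+\tfrac12\E_x[s_{iaa}]\bigr)\big|_{x=0}.
\end{align*}
By \eqref{eq:bartlett}, the function being differentiated is
\(-\tfrac12\Gamma_{aa,i}-\tfrac14T_{iaa}\). The first derivatives of the
metric vanish at the origin, so \(\partial_jT_{iaa}=\nabla_j\tau_i\) there.
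With \eqref{eq:ricci} this gives
\(\Upsilon_{ij}=-\tfrac13\Ric_{ij}-\tfrac14\nabla_j\tau_i\), and
\eqref{eq:P} follows.
\end{proof}

\begin{remark}[Other coordinates]
The estimates in Steps~1 and~2 use only that \(\Phi(0)=0\) and that \(\Phi\)
has bounded derivatives. Taking \(\Phi(z)=z\) gives the same bounds for the
ordinary cumulants in the chart, with coefficients that depend on the chart.
By Remark~\ref{rem:logistic}, both versions apply to the maximum likelihood
estimator in logistic regression for \(d\le n^{1-\eps}\).
\end{remark}

\subsection{Interpretation of the correction}

The tensor \(P\) of \cite{AG} is related to \eqref{eq:P} by
\begin{equation}\label{eq:compare}
\cP_{ij}=P_{ij}-\frac1{16}\tau_i\tau_j-\frac23\Ric_{ij}
-\frac14(\nabla_i\tau_j+\nabla_j\tau_i).
\end{equation}
The first additional term subtracts the squared bias. The other two come from
the correlation between the score and the rest of the error, which is the
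mixed moment assumed negligible in \cite{AG}.

\begin{corollary}[Scope of the earlier formula]\label{cor:scope}
Suppose that Theorem~\ref{thm:main} applies for \(r=1,2\) and \(m=2\) at each
point of an open subset of a fixed model, with \(\pi_n=o(n^{-2})\). The two
relations
\[
\E_\theta\Delta_n=o(1/n),\qquad
n\Cov_\theta(\Delta_n)=\Id+P/n+o(1/n)
\]
hold throughout that set if and only if \(\tau=0\) and \(\Ric=0\) there.
\end{corollary}

\begin{proof}
The first relation is equivalent to \(\tau=0\), which on an open set implies
\(\nabla\tau=0\). The second is equivalent to \(\cP=P\). Now use
\eqref{eq:compare}.
\end{proof}

For the Poisson family with mean \(\lambda\), the arc length is
\(x=2\sqrt\lambda\), and \(\cE=0\), \(T=\tau=2/x\). Formula \eqref{eq:P} gives
\(\cP=3/(8\lambda)\), the familiar correction for the square root
transformation, while \(P=3/(16\lambda)\).

The difference grows with the dimension. In Gaussian linear regression with
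\(d-1\) standard normal covariates and unknown variance, orthonormal scores
are \(eV_a\) and \((e^2-1)/\sqrt2\), where \(e\) is the standardized residual.
Hence \(|\tau|=\sqrt2\,(d+1)\). The leading bias term exceeds the standard
deviation once \(d\gg\sqrt n\), and \(\tau\otimes\tau\) has norm of order
\(d^2\). No term of this size survives in \(\cP\).

\subsection{Sharpness}

Let \(X_i\sim\mathcal N(\theta,\Id_{d+1})\), where \(\theta\) lies on the
sphere of radius \(\rho\le1\) about the origin. The Fisher metric is the round
metric, and the maximum likelihood estimator is \(\rho\bar X/|\bar X|\). We
let \(\Delta_n\) be its Riemannian logarithm, which is defined almost surely
and has length at most \(\pi\rho\). Put
\[
f(\alpha)=\frac{(\arctan\sqrt\alpha)^2}{\alpha},
\qquad
f_l=\frac{(-1)^l}{l+1}\sum_{j=0}^l\frac1{2j+1},
\]
so that \(f(\alpha)=\sum_lf_l\alpha^l=1-\tfrac23\alpha
+\tfrac{23}{45}\alpha^2-\cdots\) for \(\alpha<1\).

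\begin{proposition}[Sharpness at every order]\label{prop:sphere}
For every \(N\), this model is \((N,L)\)-regular at scale \(\rho\), with \(L\)
depending only on \(N\). It has the following properties.
\begin{enumerate}
\item Uniformly in \(n\) and \(\rho\),
\(n\Cov(\Delta_n)=\bigl(f(\alpha)+O(d^{-1/2})\bigr)\Id\).
\item For every \(m\ge1\), as \(d\to\infty\) with \(d\le\nu^{1-\eps}\),
\[
n\Cov(\Delta_n)-\sum_{l<m}n^{-l}\cC_{2,l}=(f_m+o(1))\,\alpha^m\,\Id .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Use the chart \(\rho\phi(z)\) with \(\phi(z)=(1,z)/\sqrt{1+|z|^2}\), which
satisfies (R1). The derivatives of \(\phi\) are bounded on \(B\), uniformly in
\(d\). Under the parameter \(y\), and up to a term free of \(z\),
\[
\ell_j(z)=\bigl\langle j\rho^2\phi(y)+\rho\sqrt j\,\xi,\ \phi(z)\bigr\rangle
\]
with \(\xi\) standard normal. For \(j\le\rho^{-2}\), the directional
derivatives at a fixed point are Gaussian with bounded mean and variance.
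Moving the point by at most \(d^{-1/2}\) changes them by at most
\(C(1+|\xi|/\sqrt d)\), and \(\|D^3\ell_j\|\le C(1+|\xi|)\). This proves (R2)
and (R3)(c). We take \(L\ge\pi\).

The angle \(\vartheta=|\Delta_n|/\rho\) is the argument of the complex number
\(w=1+\nu^{-1/2}(\xi_0+\mathrm i|\xi'|)\), where
\((\xi_0,\xi')\in\R\times\R^d\) is standard normal. For
\(w_0=1+\mathrm i\sqrt\alpha\), the angle between \(w\) and \(w_0\) is at most
\(\pi|w-w_0|/|w_0|\). The moments of \(|\xi'|-\sqrt d\) are bounded uniformly
in \(d\), so for every \(p\),
\[
\|\vartheta-\arctan\sqrt\alpha\|_p\le C_p\nu^{-1/2}.
\]
By symmetry, \(n\Cov(\Delta_n)=\alpha^{-1}\E[\vartheta^2]\Id\). Since
\(\alpha\nu=d\), item~(1) follows. The same bound gives
\(\pi_n=O(\nu^{-A})\) for every \(A\) under \eqref{eq:range}.

In this model neither \(\Phi\) nor the cumulant tensors of
Proposition~\ref{prop:geometry}, divided by \(\rho^2\), depend on \(\rho\).
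Hence the tensors \(a_{2,l}\) in \eqref{eq:kappaF} do not depend on \(\rho\).
The covariance is scalar for every \(n\), so
\(n^{-l}\cC_{2,l}=c_l(d)\alpha^l\Id\) for some numbers \(c_l(d)\). To find
their limits, take \(\rho=1\), \(n_d=\lceil d^{1+1/(2m+2)}\rceil\) and
\(\eta=d/n_d\), so that \(d^{-1/2}=O(\eta^{m+1})\). Apply item~(1) and
Theorem~\ref{thm:main}, with \(m+1\) terms and \(\eps=1/(2m+3)\), at
\(n=jn_d\). We get
\[
\sum_{l=0}^m(c_l(d)-f_l)\,\eta^lj^{-l}=O(\eta^{m+1}),
\qquad j=1,\dots,m+1 .
\]
Inverting this fixed Vandermonde system gives \(c_m(d)-f_m=O(\eta)\), so
\(c_m(d)\to f_m\). Theorem~\ref{thm:main} with \(m+1\) terms now gives
item~(2).
\end{proof}

No \(f_m\) vanishes, so the order of the remainder in \eqref{eq:intro} cannot
be improved for any \(m\). When \(d=n\rho^2\) and \(d\) is large, item~(1)
shows that \(n\Cov(\Delta_n)\) is close to \((\pi^2/16)\Id\). Thus the
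remainder in \eqref{eq:intro} for \(m=1\) no longer tends to zero when
\(\eps=0\), and the inverse Fisher information ceases to be the leading term.

\section{Approach to the Singular Locus}
\label{sec:singular}

Near a singular parameter the scale \(\rho\) tends to zero. If \(d\), \(N\)
and \(L\) remain fixed, Theorem~\ref{thm:main} gives an asymptotic expansion
for the local root as soon as \(n\rho^2\to\infty\), however slowly. We now
determine \(\rho\) and bound \(\pi_n\) for the mixture
\[
p_\theta=\tfrac12\mathcal N(\theta,\Id_d)+\tfrac12\mathcal N(-\theta,\Id_d).
\]
Its log likelihood is not concave in general, and its Fisher information
vanishes at the origin. Up to logarithms, \(|\theta|\approx(d/n)^{1/4}\) is
the known boundary between its singular and regular estimation rates
\cite{WuZhou}. Since \(p_\theta=p_{-\theta}\), we represent a maximum
likelihood estimator by the sign closer to \(\theta\).

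\begin{theorem}[Uniform expansion for the symmetric mixture]\label{thm:mixture}
Let \(m\ge1\), \(0<\eps<1\), \(0<|\theta|\le1\) and
\(d\le(n|\theta|^4)^{1-\eps}\). Every measurable global maximizer of the
likelihood satisfies
\[
\Bigl\|n\Cov_\theta(\Delta_n)-\sum_{l<m}n^{-l}\cC_{2,l}\Bigr\|
\le C\Bigl(\frac d{n|\theta|^4}\Bigr)^m ,
\]
where \(C\) depends only on \(m\) and \(\eps\).
\end{theorem}

\begin{proof}
Put \(a=|\theta|\) and \(\omega=na^4\ge1\). We show that the model is
\((N,L)\)-regular at a scale \(ca^2\), with \(L\) depending only on \(N\), and
that \(\pi_n\le C\omega^{-A}\) for every \(A\). Theorem~\ref{thm:main} then
gives the result.

\emph{Step 1. Regularity.}
With respect to the standard normal law,
\[
\ell_j(\eta)=\tfrac12Q_j[\eta,\eta]+\sum_{i\le j}\chi(\langle\eta,X_i\rangle),
\qquad
Q_j=\sum_{i\le j}(X_iX_i^\top-\Id),
\]
where \(\chi(t)=\log\cosh t-t^2/2\). For \(k\ge1\) we have
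\(|\chi^{(k)}(t)|\le C|t|^{\max(4-k,0)}\). Use the chart
\(\eta_z=\theta+az/2\), and let \(j\le a^{-4}\). Under each parameter of the
chart, \(X\) is sub-Gaussian with an absolute constant and
\(\|\E XX^\top-\Id\|\le3a^2\). The Marcinkiewicz Zygmund inequality gives, for
unit \(u,v\) and every fixed \(p\ge2\),
\begin{equation}\label{eq:Q}
\|Q_j[u,v]\|_p\le C(ja^2+\sqrt j),
\end{equation}
and this holds for all \(j\). For \(j\le a^{-4}\) the bound is \(Ca^{-2}\).
When \(|w-z|\le d^{-1/2}\), the first derivative of the quadratic part at
\(w\) along \(u\) is at most
\(a|Q_j[\eta_z,u]|+a^2d^{-1/2}|Q_ju|\) in absolute value. Its second
derivative is \(a^2Q_j/4\). So this part satisfies (R2). The derivative of
order \(k\) of \(\chi(\langle\eta_w,X\rangle)\) along \(u_1,\dots,u_k\) is
bounded by
\[
Ca^4\Bigl(1+\frac{|\langle\eta_z,X\rangle|}a+\frac{|X|}{\sqrt d}\Bigr)^3
\prod_i|\langle u_i,X\rangle| .
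\]
Summing at most \(a^{-4}\) such terms proves (R2) at scale \(a^2\).

The variable \(D^2\ell_1(z)[u,u]\) is bounded by
\(a^2(1+\langle u,X\rangle^2)\). By Bernstein's inequality, the centered sum of
\(j\) copies has subexponential norm at most \(Ca^2\sqrt j\le C\). The mean of
the sum is bounded by (R2). Also
\(\sup_B\|D^3\ell_1\|\le Ca^4|X|^4\). This proves (R3)(c).

The statistic \(\langle u,X\rangle\langle\theta,X\rangle/a\) has bounded
variance. The derivative of its mean at \(\eta=\theta\) along the unit vector
\(u\) is \((a^2+\langle u,\theta\rangle^2)/a\ge a\). The information
inequality therefore gives \(I(0)\succeq ca^4\Id\) in the chart, and
Remark~\ref{rem:normalize} applies. By (R2) we also have
\(I(0)\preceq Ca^4\Id\), so \(U\) contains a Euclidean ball of radius \(c_1a\)
about \(\theta\).

\emph{Step 2. Localization.}
We may assume that \(\omega\) is large. A global maximizer exists and solves
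\(\eta=n^{-1}\sum_iX_i\tanh\langle\eta,X_i\rangle\). Its length is at most
\(n^{-1}\sum_i|X_i|\), which is at most \(n\) outside an event of probability
\(C\omega^{-A}\). It remains to exclude the sets
\[
\mathcal S_R=\bigl\{\eta:\ |\eta\pm\theta|\ge c_1a\text{ for both signs},\
R/2<\max(1,|\eta|/a)\le R\bigr\},
\]
where \(R=1,2,4,\dots\) and \(R\le2n/a\le2n^{5/4}\).

Let \(h(\eta)^2=\int(\sqrt{p_\eta}-\sqrt{p_\theta})^2d\mu\). Applying the
Cauchy Schwarz inequality to
\(\int\langle u,x\rangle^2(p_\eta-p_\theta)\,d\mu\) gives
\[
C(1+|\eta|^2)\,h(\eta)
\ge\sup_{|u|=1}|\langle u,\eta\rangle^2-\langle u,\theta\rangle^2|
\ge\tfrac12|\eta-\theta|\,|\eta+\theta| .
\]
On \(\mathcal S_R\) the right side is at least \(ca^2R^2\). Hence
\(nh(\eta)^2\ge c\,\omega_R\), where
\(\omega_R=\min(\omega R^4,n)\ge\omega\). Markov's inequality for the square
root of the likelihood ratio yields
\begin{equation}\label{eq:hellinger}
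\PP\bigl(\ell_n(\eta)\ge\ell_n(\theta)-1\bigr)
\le e^{1/2}\bigl(1-h(\eta)^2/2\bigr)^n\le2e^{-c\omega_R},
\qquad\eta\in\mathcal S_R .
\end{equation}

On \(|\eta|\le aR\), the gradient of \(\ell_n\) in the variable \(\eta/a\) has
length at most \(R^3\) times \(a^2|Q_n|_{\HS}+Ca^4\sum_i|X_i|^4\). By
\eqref{eq:Q} and \(d\le\omega\), this variable has \(L^p\) norm at most
\(C\omega^3\). It is therefore at most \(\omega^4\) outside an event of
probability \(C\omega^{-A}\). Choose a net in \(\mathcal S_R/a\) with mesh
\(\omega^{-4}R^{-3}\) and at most
\((3\omega^4R^4)^d\le\exp(C\omega_R^{1-\eps}\log\omega_R)\) points. Outside
the exceptional event, a maximizer in \(\mathcal S_R\) forces the event in
\eqref{eq:hellinger} at a point of the net. By the union bound, this has
probability at most \(C\omega_R^{-A-1}\). Since
\(\sum_R\omega_R^{-1}\le C\), we conclude that \(\pi_n\le C\omega^{-A}\).
\end{proof}

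\section{Conclusion and Outlook}
\label{sec:conclusion}

For a model that is regular at scale \(\rho\), the ratio \(d/(n\rho^2)\)
governs the accuracy of the covariance expansion at every order. The bias can
dominate the fluctuations long before this ratio reaches one, and the
expansion of the covariance remains valid when it does. Intrinsic curvature
enters the first correction through \(-\tfrac23\Ric\), and on the sphere this
term accounts for the whole correction of order \(d/(n\rho^2)\).

Two limitations remain. The number \(N_0\) of derivatives and moments is not
optimized and grows as \(\eps\) decreases. The theorem therefore does not
cover models that are only \(C^3\), nor, in growing dimension, the whole range
\(d=o(n\rho^2)\). We also make no claim that the series converges. It would be
interesting to know whether, for analytic models, it can be summed at a small
fixed value of \(d/(n\rho^2)\), as the limiting series can on the sphere.

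\section{Appendix}

Throughout the Appendix, \(\nu\) is large and \(\alpha\le1\). We partition
\(\{1,\dots,n\}\) into at most \(3\nu\) blocks \(G\), each of size at most
\(\rho^{-2}\), and write \(\ell_G\) for the log likelihood of a block. Thus
\(\Lambda=\nu^{-1}\sum_G\ell_G\), and (R2) applies to each \(\ell_G\). The
orders of all derivatives and moments used below are bounded in terms of
\(\eps\), \(A\) and \(K\), and \(N\) is assumed to exceed them.

\subsection{Removing one block}

For a block \(G\), write \(W_k=W_k'+\nu^{-1}w_k\), where
\(w_k=D^k\ell_G(0)-\E D^k\ell_G(0)\). Let \(y_G\) be obtained from
\(\tilde z\) by replacing each \(W_k\) with \(W_k'\), and put
\(h_G=\tilde z-y_G\). The vector \(y_G\) is independent of the observations in
\(G\).

\begin{lemma}[Influence of a block]\label{lem:block}
For each fixed even \(p\),
\[
\|h_G\|_p\le C\alpha\,d^{-1/2},\qquad\|y_G\|_p\le C\alpha^{1/2}.
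\]
\end{lemma}

\begin{proof}
By multilinearity, \(h_G\) is a linear combination of boundedly many vectors
\(V\) of the following kind. Each is the contraction of a tree in which
\(a\ge1\) vertices carry some \(\nu^{-1}w_k\) and the other random vertices
carry some \(W_k'\). Write \(p=2q\). Then \(|V|^p\) is the value of a network
consisting of \(q\) trees, each with \(2a\) vertices of the first kind. Let
\(J'\) be the number of vertices of the second kind and \(v\) the total number
of vertices.

Take the expectation over the block \(G\). This merges the \(2qa\) vertices of
the first kind into one vertex, whose tensor has norm at most \(C\nu^{-2qa}\)
by (R2) and H\"older's inequality. The network is now connected. Next express
the expectation over the other observations through cumulants. It is a sum
over partitions of the \(J'\) vertices without singletons. As in
Lemma~\ref{lem:cumulant}, a class of size \(s\) becomes one vertex with a
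tensor of norm at most \(C\nu^{1-s}\).

For a partition with \(c\) classes, put \(t=2qa+J'-c\ge2q\). The product of
the norms is at most \(C\nu^{-t}\), and the network has \(v-q\) edges and
\(v-t+1\) vertices. By Lemma~\ref{lem:network}, its value is at most
\[
C\nu^{-t}d^{\,t-q}=C\alpha^td^{-q}\le C\alpha^{2q}d^{-q}
\]
in absolute value. This proves the first bound. The second follows from the
first and Corollary~\ref{cor:moments}.
\end{proof}

\subsection{The Taylor remainder at the approximate root}

Define the event
\[
\Omega_1=\bigl\{|\tilde z|\le s_0/4\ \text{ and }\
|h_G|\le\tfrac14d^{-1/2}\text{ for every }G\bigr\}.
\]
On \(\Omega_1\) we have \(|y_G|\le\tfrac12\) for every \(G\).

\begin{lemma}[Taylor remainder]\label{lem:taylor}
For \(e=1,2\),
\[
\E\Bigl[\mathbf 1_{\Omega_1}\Bigl|D^e\Lambda(\tilde z)
-\sum_{k=0}^K\frac1{k!}(M_{k+e}+W_{k+e})[\tilde z^{\otimes k},\cdot\,]
\Bigr|_{\HS}\Bigr]\le Cd^2\alpha^{(K+1)/2}.
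\]
\end{lemma}

\begin{proof}
Fix a block \(G\) and an entry \(F\) of \(D^e\ell_G\). Let \(R\) be \(F\)
minus its Taylor polynomial of degree \(K\) at the origin, and write \(y=y_G\)
and \(h=h_G\). When \(|y|\le\tfrac12\), put
\[
S_s=|D^sR(y)|_{\HS}\quad(0\le s\le K),
\qquad
S_{K+1}=\sup_{w\in B,\ |w-y|\le d^{-1/2}}|D^{K+1}F(w)|_{\HS},
\]
and set these variables to zero otherwise. Taylor's formula at \(y\) gives
\[
\mathbf 1_{\Omega_1}|R(\tilde z)|\le\sum_{s=0}^{K+1}S_s|h|^s .
\]
For \(s\le K\), Taylor's formula at the origin gives
\[
D^sR(y)=\frac1{(K-s)!}\int_0^1(1-t)^{K-s}\,
D^{K+1}F(ty)[y^{\otimes(K+1-s)},\cdot\,]\,dt .
\]
Since \(y\) is independent of \(F\), we may condition on \(y\) and apply (R2)
to each of the \(d^s\) entries of this tensor. For \(s=K+1\) we apply (R2)
directly to each entry of \(D^{K+1}F\). In both cases
\[
\E[S_s^2\mid y]\le Cd^s|y|^{2(K+1-s)} .
\]
The Cauchy Schwarz inequality and Lemma~\ref{lem:block} now give
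\[
\E\bigl[S_s|h|^s\bigr]
\le Cd^{s/2}\alpha^{(K+1-s)/2}\bigl(\alpha\,d^{-1/2}\bigr)^s
\le C\alpha^{(K+1)/2}.
\]
Sum over \(s\), over the at most \(d^2\) entries and over the at most
\(3\nu\) blocks, and divide by \(\nu\).
\end{proof}

\subsection{Proof of the approximation of the local root}

\begin{proof}[Proof of Proposition~\ref{prop:root}]
For bounded \(\nu\) we may take \(\Omega\) empty. Call an event
\emph{negligible} if its probability is at most \(C\nu^{-A}\). Fix an even
\(p\) with \(\eps p\ge2A+2\). Since \(\alpha\le L\nu^{-\eps}\) and
\(d\le\nu\),
\begin{equation}\label{eq:small}
\nu\alpha^{p/2}\le C\nu^{-A},\qquad d^2\alpha^{(K+1)/2}\le C\nu^{-2A}.
\end{equation}
Corollary~\ref{cor:moments} and Lemma~\ref{lem:block} give
\(\PP(\Omega_1^c)\le C(\alpha^{p/2}+\nu\alpha^p)\), so \(\Omega_1^c\) is
negligible.

\emph{Step 1. The score at \(\tilde z\).}
For \(e=1\), the polynomial in Lemma~\ref{lem:taylor} is a linear combination
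of tree vectors. For \(j\le K\), its part of degree \(j\) is the coefficient
of \(t^j\) in \eqref{eq:formal}, which vanishes. The rest has \(L^2\) norm at
most \(C\alpha^{(K+1)/2}\) by Corollary~\ref{cor:moments}. By
Lemma~\ref{lem:taylor}, \eqref{eq:small} and Markov's inequality,
\[
|D\Lambda(\tilde z)|\le\tfrac12\nu^{-A}
\]
outside a negligible event.

\emph{Step 2. The Hessian at \(\tilde z\).}
For \(e=2\), the polynomial in Lemma~\ref{lem:taylor} is \(-\Id\) plus a
linear combination \(H\) of symmetric tree matrices of positive degree.
Corollary~\ref{cor:moments} gives \(\E\|H\|^p\le Cd\alpha^{p/2}\). By
Lemma~\ref{lem:taylor} and \eqref{eq:small},
\[
\|D^2\Lambda(\tilde z)+\Id\|\le\tfrac14
\]
outside a negligible event.

\emph{Step 3. Existence of the root.}
Let \(S\) be the supremum of \(\|D^3\Lambda(w)\|\) over
\(|w-\tilde z|\le\tfrac14d^{-1/2}\). On \(\Omega_1\) this ball lies in \(B\),
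and
\[
S\le\frac1\nu\sum_G\ \sup_{w\in B,\ |w-y_G|\le d^{-1/2}}
|D^3\ell_G(w)|_{\HS}.
\]
Conditioning each summand on \(y_G\) and using (R2), we get
\(\|\mathbf 1_{\Omega_1}S\|_p\le Cd^{3/2}\le C\nu^{3/2}\). Hence
\(S\le\nu^2\) outside a negligible event. As \(A\ge3\), Step~2 then gives
\(\|D^2\Lambda+\Id\|\le\tfrac12\) on the closed ball of radius \(\nu^{-A}\)
about \(\tilde z\), which lies in \(B_{s_0}\). The map
\(w\mapsto w+D\Lambda(w)\) is a contraction with constant \(\tfrac12\) on this
ball, and it maps the ball into itself by Step~1. Its fixed point \(\hat z\)
solves the score equation, and the Hessian there is negative definite.

\emph{Step 4. Uniqueness.}
Under (R3)(b), the critical points of \(\Lambda\) form a convex set in which
\(\hat z\) is isolated, so there is no other. In the remaining cases put
\(\Xi=D^2\Lambda-D^2\bar\Lambda\). It suffices to show that
\(\sup_{B_{1/2}}\|\Xi\|\le\tfrac14\) outside a negligible event, because
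\(\Lambda\) is then strictly concave on \(B_{s_0}\) by
Proposition~\ref{prop:geometry}.

Suppose that (R3)(a) holds. At a fixed point, each entry of \(\Xi\) or
\(D\Xi\) is \(1/\nu\) times a sum of at most \(3\nu\) independent centered
variables bounded in \(L^N\). By the Marcinkiewicz Zygmund inequality, its
\(L^N\) norm is at most \(C\nu^{-1/2}\). Since \(d<N\), the Sobolev embedding
of \(W^{1,N}(B_{1/2})\) in \(L^\infty(B_{1/2})\) gives
\(\E\sup_{B_{1/2}}\|\Xi\|^N\le C\nu^{-N/2}\). This suffices when \(N\ge2A\).

Suppose that (R3)(c) holds. Bernstein's inequality for the sum over blocks
gives \(\PP(|\Xi(z)[u,u]|>\tfrac1{16})\le2e^{-c\nu}\) for fixed \(z\) and unit
\(u\). Take a net of the unit sphere with mesh \(\tfrac14\) and a net of \(B\)
with mesh \(\nu^{-A-L-1}\). They can be chosen so that there are at most
\(\exp(Cd\log\nu)\) pairs, and \(d\log\nu=o(\nu)\) by \eqref{eq:range}.
Outside a negligible event, \(\|\Xi(z)\|\le\tfrac18\) at every point of the
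second net. Finally, \(\E\sup_B\|D\Xi\|\le C\nu^L\), so \(\Xi\) has Lipschitz
constant at most \(\nu^{A+L}\) outside a negligible event. Hence
\(\sup_B\|\Xi\|\le\tfrac18+\nu^{-1}\le\tfrac14\).

We take for \(\Omega\) the complement of the union of the negligible events
above.
\end{proof}

\end{document}
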